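# ACCELERATING MIXED GRADIENT-TIKHONOV METHODS FOR NON-LINEAR ILL-POSED PROBLEMS IN $L^p$, $1<p\le2$, BY RANDOM STEP-SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of Margotti's mixed gradient-Tikhonov method decreases for every step-size in a computable interval. We ask how much can be gained by choosing the step at random in such an interval.

We work with solution space $L^p$, $1<p\le2$, a Hilbert data space, the tangential cone condition and any convex penalty with bounded subgradients. Each step is drawn with density proportional to $\lambda^{-1-a}$, with $a$ slightly above $1/2$, between a small constant and the maximal step-size. The iteration needs no memory, and its error decreases in every realization.

For $p=2$, the expected stopping index of the discrepancy principle is $O(\delta^{-1-\varepsilon})$ under a standard range-type condition on the derivative, and $O(\delta^{-3/2-\varepsilon})$ if the derivative is merely Lipschitz continuous. For $p<2$ and a Lipschitz derivative it is $O(\delta^{-1-p/2-\varepsilon})$, provided the maximal step-size is computed from the exact Bregman distance. The first exponent is optimal up to $\varepsilon$. In contrast, every fixed deterministic function of the maximal step-size needs order $\delta^{-2}$ steps in the worst case, already for $p=2$.

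## 1. Introduction

We consider a non-linear ill-posed equation

$$F(x)=y,\qquad F\colon \mathrm D(F)\subset X\to Y, \tag{1}$$

with data satisfying $\|y-y^\delta\|\le\delta$. The *mixed method* of Margotti [14] applies gradient steps to the Tikhonov functional $\frac12\|F(x)-y^\delta\|^2+\alpha\Phi(x)$. For a Hilbert space $Y$ it reads

$$J_p(x_{n+1})=J_p(x_n)-\lambda_n\Psi_n,\qquad \Psi_n:=-F'(x_n)^*b_n+\alpha_nz_n, \tag{2}$$

where $J_p$ is the duality mapping of $X$, $b_n:=y^\delta-F(x_n)$, $z_n\in\partial\Phi(x_n)$ and $\alpha_n=O(\|b_n\|^2)$. It stops at the first index $N=N(\delta)$ with

$$\|b_N\|\le\tau\delta. \tag{3}$$

The analysis in [14] admits a whole interval $[\lambda_{\min},\lambda_{\max}]$ of step-sizes, whose right end depends on the current iterate. It is mentioned there, after Remark 6, that the step may be picked at random. All choices are treated alike, and steps bounded from below give $N=O(\delta^{-2})$. Our question is the following.

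*Is there a probability law on the admissible interval that lowers the order of the stopping index, even for a non-linear operator, a non-smooth penalty and a non-Hilbertian norm?*

The answer is yes. We use the density proportional to $\lambda^{-1-a}$, where $1/2<a<1$, with a sufficiently small constant $\lambda_{\min}$. Let $X=L^p$, let $Y$ be a Hilbert space, and assume the tangential cone condition and bounded subgradients. Theorem 7 then gives the following bounds, up to powers of $\log(1/\delta)$.

| Space | Condition on $F'$ | Bound for $\mathbb EN$ | Exponent as $a\downarrow1/2$ |
|---|---|---|---|
| $p=2$ | range-type condition (7) | $\delta^{-2a}$ | $1$ |
| $p=2$ | Lipschitz | $\delta^{-1-a}$ | $3/2$ |
| $1<p<2$ | Lipschitz | $\delta^{-p-a(2-p)}$ | $1+p/2$ |

No source condition is needed, and the law is the same in the three cases. For $p=2$ the interval is that of [14]. For $p<2$ we enlarge it by evaluating a Bregman distance which [14] estimates from above.

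Known accelerations of iterative regularization usually change the update. Examples are semi-iterative methods for linear problems [4], Newton methods with an inner conjugate gradient iteration [5], Nesterov's method for locally convex residual functionals [7], and heavy ball methods [9]. For the recent safeguarded Anderson acceleration of non-linear Landweber iteration, the general stopping bound is still $O(\delta^{-2})$ [3, Theorem 3.10].

Acceleration by step-sizes alone goes back to Young [17]. Raydan and Svaiter [16] proposed random steps in the interval of descent for quadratics. Independent steps with arcsine-distributed reciprocals attain the optimal asymptotic rate for strongly convex quadratics [11] and, by Altschuler and Parrilo [1], for separable strongly convex functions. We borrow from these works the idea of using a logarithmic potential, and our limiting value $a=1/2$ corresponds to their law. Those iterations are not monotone.

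For general smooth convex functions, predetermined deterministic schedules cannot reach the optimal order [8]. The closest result beyond quadratic or separable problems is due to Liu, Zeng and Zhang [12], who use adaptively clipped Chebyshev schedules for objectives with Lipschitz gradient and Hessian. They find stationary points at a nearly optimal rate and, for convex objectives, reach accuracy $\epsilon$ in $\widetilde O(\epsilon^{-3/4})$ steps. With $\epsilon=\delta^2$ this is the exponent in our second row, where, however, neither convexity nor a second derivative is available.

We know of no earlier exponent below $2$ for a memoryless gradient iteration on non-linear ill-posed problems without source or stability conditions.

The main difficulty is that a long step is admissible only when the gradient is small compared with the residual. Long steps, the penalty and the non-linearity all make it large again. We show that whenever the admissible interval is short, some spectral band of the linearized problem is responsible, and that the steps which are still admissible damp this band. Each band is analysed with its own linearization, renewed on its own time scale. Short intervals therefore occur during only a small part of the iteration.

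Section 2 collects the tools and Section 3 describes the method. Section 4 contains the convergence analysis, and Section 5 gives lower bounds.

## 2. Some facts about $L^p$ spaces and spectral projections

Throughout, $X$ is a real space $L^p$ with $1<p\le2$, and $Y$ is a real Hilbert space. The case $p=2$ covers all real Hilbert spaces $X$. We put
$$q:=\frac p{p-1},\qquad \kappa:=\frac{q-2}2,$$
and write $\wedge$ for the minimum. The symbols $\lesssim$ and $\simeq$ denote one-sided and two-sided bounds up to constants.

The duality mapping $J_p(x)=|x|^{p-1}\operatorname{sgn}x$ has the inverse $J_q$. The Bregman distance
$$\Delta_p(x,\tilde x):=\tfrac1p\|x\|^p-\tfrac1p\|\tilde x\|^p-\langle J_p(\tilde x),x-\tilde x\rangle$$
satisfies $\Delta_p(x,\tilde x)=\Delta_q(J_p(\tilde x),J_p(x))$ and

$$\Delta_p(z,\tilde x)-\Delta_p(z,x)=\Delta_p(x,\tilde x)+\langle J_p(\tilde x)-J_p(x),x-z\rangle. \tag{4}$$

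Define the weight $W(x):=\sqrt{q-1}\,|J_p(x)|^\kappa$, with $W\equiv1$ if $p=2$. By Hölder's inequality, multiplication by $W(x)$ maps $L^q$ to $L^2$ and $L^2$ to $L^p$, with norms bounded for $x$ in bounded sets. For $d:=J_p(\tilde x)-J_p(x)$ we have

$$\Delta_p(x,\tilde x)\simeq\|W(x)d\|_2^2+\|d\|_q^q. \tag{5}$$

Indeed, the quotient $(\frac1q|1+t|^q-\frac1q-t)/(t^2+|t|^q)$ is positive and continuous for $t\ne0$ and has positive finite limits at $0$ and $\pm\infty$. Homogeneity and integration give (5).

The path $x(t):=J_q(J_p(x)+td)$, $0\le t\le1$, joins $x$ to $\tilde x$. By dominated convergence it is continuously differentiable in $L^p$, with $x'(t)=W(x(t))^2d$. Since $W(x(t))\lesssim W(x)+|d|^\kappa$, it follows from (5) that, on bounded sets,

$$\|W(x(t))d\|_2+\|x(t)-x\|_p\lesssim\Delta_p(x,\tilde x)^{1/2}. \tag{6}$$

We also need a relative form of the Davis–Kahan estimate [2].

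**Lemma 1.** *Let $B,\widetilde B$ be bounded operators between two Hilbert spaces and let $s>0$. Let $\Pi$ be the spectral projection of $BB^*$ for $[s/4,2s]$, and $\widetilde\Pi$ that of $\widetilde B\widetilde B^*$ for $(s/2,s]$. Suppose that one of the following holds:*

(α) $\|(\widetilde B-B)^*u\|\le\varepsilon(\|B^*u\|+\sqrt s\|u\|)$ *for all $u$;*

(β) $\|(\widetilde B-B)v\|\le\varepsilon(\|Bv\|+\sqrt s\|v\|)$ *for all $v$.*

*Then $\|(I-\Pi)\widetilde\Pi\|\lesssim\varepsilon$, with an absolute constant.*

*Proof.* We may assume $\varepsilon\le1/4$. Suppose (α) holds. Put $G:=s(s+BB^*)^{-1}$ and define $\widetilde G$ likewise. The triangle inequality gives
$$(1-\sqrt2\varepsilon)^2G^{-1}\le\widetilde G^{-1}\le(1+\sqrt2\varepsilon)^2G^{-1}.$$
Inverting, we obtain $\|G^{-1/2}(G-\widetilde G)G^{-1/2}\|\lesssim\varepsilon$. The operator $V:=G^{-1/2}(I-\Pi)\widetilde\Pi$ satisfies
$$(G-\tfrac7{12})V-V(\widetilde G-\tfrac7{12})=(I-\Pi)G^{-1/2}(G-\widetilde G)\widetilde\Pi .$$
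We have $|G-\frac7{12}|\ge\frac15$ on the range of $I-\Pi$, and $|\widetilde G-\frac7{12}|\le\frac1{12}$ on the range of $\widetilde\Pi$. Hence $\|V\|\lesssim\varepsilon$. This proves the claim and also $\|B^*(I-\Pi)\widetilde\Pi\|\lesssim\varepsilon\sqrt s$.

Now suppose (β) holds, and let $\Pi^0,\widetilde\Pi^0$ be the corresponding projections of $B^*B$ and $\widetilde B^*\widetilde B$. The first part, applied to the adjoints, gives $\|B(I-\Pi^0)\widetilde\Pi^0\|\lesssim\varepsilon\sqrt s$. A unit vector $u$ in the range of $\widetilde\Pi$ equals $\widetilde Bv$ with $v=\widetilde\Pi^0v$ and $\|v\|\le\sqrt{2/s}$. By (β), $\|Bv\|\le2$ and $\|u-Bv\|\le4\varepsilon$. Since $(I-\Pi)Bv=B(I-\Pi^0)v$, we get $\|(I-\Pi)u\|\lesssim\varepsilon$. □

## 3. Mixed methods with random step-sizes

The basic hypotheses are those of [14].

**Assumption 2.** (a) *Equation (1) has a solution $x^+$, and $x_0\in\mathcal B:=\{x:\Delta_p(x^+,x)<\rho\}\subset\mathrm D(F)$.*

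(b) *$F$ is continuously Fréchet differentiable in $\mathcal B$, with $\|F'(x)\|\le M$.*

(c) *For some $0\le\eta<1$ and all $x,\tilde x\in\mathcal B$,*
$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\|F(\tilde x)-F(x)\|.$$

(d) *$\Phi\colon X\to[0,\infty)$ is convex and subdifferentiable, its subgradients at points of $\mathcal B$ have norm at most $Z$, and $\Phi(x^+)\le C_1$ with $C_1>0$.*

The set $\mathcal B$ is bounded and $J_p(\mathcal B)$ is convex. In particular, the path $x(t)$ between two points of $\mathcal B$ stays in $\mathcal B$.

**Assumption 3.** *One of the following holds, and $\theta$ has the value indicated.*

(i) *$p=2$, $\theta=1$, and for all $x,\tilde x\in\mathcal B$ and $v\in X$,*
$$\|(F'(\tilde x)-F'(x))v\|\le L\|\tilde x-x\|\,\|F'(x)v\|+L\|F'(x)(\tilde x-x)\|\,\|v\|. \tag{7}$$

(ii) *$p=2$, $\theta=1/2$, and $F'$ is $L$-Lipschitz in $\mathcal B$.*

(iii) *$1<p<2$, $\theta=1-p/2$, and $F'$ is $L$-Lipschitz in $\mathcal B$.*

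Condition (7) is familiar from Newton-type methods [10]. It holds whenever $F'(\tilde x)=R(\tilde x,x)F'(x)$ with $\|R(\tilde x,x)-I\|\le L\|\tilde x-x\|$, the type of condition used in [6].

As in [14], fix
$$\tau>\frac{1+\eta}{1-\eta},\qquad 0<C_0\le1-\eta-\frac{1+\eta}\tau,\qquad 0<C_4<\frac{C_0}{C_1},$$
and allow any $\alpha_n\in[0,C_4\|b_n\|^2]$. Then $\Gamma_n:=C_0\|b_n\|^2-\alpha_nC_1$ satisfies $\Gamma_n\simeq\|b_n\|^2$.

Write $A_n:=F'(x_n)$. If $x_n\in\mathcal B$ and $\|b_n\|>\tau\delta$, Assumption 2 gives
$$\|b_n-A_n(x^+-x_n)\|\le(1-C_0)\|b_n\|,\qquad \langle z_n,x^+-x_n\rangle\le C_1.$$
Consequently,

$$\langle\Psi_n,x_n-x^+\rangle\ge\Gamma_n>0. \tag{8}$$

Fix $\mu\in(0,1)$. The *maximal step-size* $\Lambda_n$ is the positive solution $\lambda$ of

$$\Delta_p\big(x_n,J_q(J_p(x_n)-\lambda\Psi_n)\big)=\mu\lambda\Gamma_n. \tag{9}$$

The left-hand side divided by $\lambda$ increases strictly from $0$ to $\infty$. Thus $\Lambda_n$ is well-defined, and (9) holds with "$\le$" on $(0,\Lambda_n]$.

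**Algorithm 1.** Fix $a\in(1/2,1)$ and a small $\lambda_{\min}>0$. While $\|b_n\|>\tau\delta$:

1. Choose $\alpha_n\in[0,C_4\|b_n\|^2]$ and $z_n\in\partial\Phi(x_n)$.
2. Compute $\Psi_n$ and $\Lambda_n$.
3. Draw $\lambda_n\in[\lambda_{\min},\Lambda_n]$ with density proportional to $\lambda^{-1-a}$.
4. Compute $x_{n+1}$ from (2).

The choices in the first line may be arbitrary measurable functions of the past. This includes both variations of the regularization parameter in [14].

**Remark 4.** For $p=2$ we have $\Lambda_n=2\mu\Gamma_n/\|\Psi_n\|^2$, which is $\lambda_{\max}$ from [14, (22)] with $C_2=2\mu$. For $p<2$, that bound results from estimating the left-hand side of (9) by the Xu–Roach inequality, so it is at most $\Lambda_n$ for a suitable $\mu$. Solving (9) is a scalar problem, like the exact line search in [13], and requires no further evaluation of $F$ or $F'$.

## 4. Convergence Analysis

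Let $0<\delta\le1$. We call a constant *structural* if it depends only on $p,\rho,\|x^+\|,M,\eta,Z,L,\tau,C_0,C_1,C_4$ and $\mu$. We write
$$W_n:=W(x_n),\qquad B_n:=A_nW_n\colon L^2\to Y,$$
and fix a structural $\bar s>0$ with $\|F'(x)W(x)\|^2\le\bar s$ in $\mathcal B$.

**Lemma 5.** *Let Assumption 2 hold and let $\lambda_n\in(0,\Lambda_n]$ be arbitrary. Then the iterates stay in $\mathcal B$. There are structural constants, among them $\vartheta\in(0,1]$ and $\Lambda_*>0$, such that for $n<N$ we have $\|\Psi_n\|\lesssim\|b_n\|\lesssim1$ and*

$$\lambda_n\|b_n\|^2\lesssim\Delta_p(x^+,x_n)-\Delta_p(x^+,x_{n+1}), \tag{10}$$

$$\Lambda_n\|W_n\Psi_n\|_2^2+\Lambda_n^{q-1}\|\Psi_n\|_q^q\ge\vartheta\|b_n\|^2,\qquad \Lambda_*\le\Lambda_n\lesssim\|b_n\|^{-2}. \tag{11}$$

*Moreover, for $m\le n\le N$,*

$$\Delta_p(x_m,x_n)+\sum_{k=m}^{n-1}\lambda_k\|b_k\|^2\lesssim\|b_m\|^2\sum_{k=m}^{n-1}\lambda_k. \tag{12}$$

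*Proof.* By (4) and (9), for every $z\in X$,

$$\Delta_p(z,x_{k+1})-\Delta_p(z,x_k)\le\lambda_k\big(\mu\Gamma_k-\langle\Psi_k,x_k-z\rangle\big). \tag{13}$$

With $z=x^+$ and (8), this gives (10), and by induction $x_n\in\mathcal B$. Assumption 2 yields $\|b_n\|\le\delta+\frac M{1-\eta}\|x_n-x^+\|\lesssim1$, and hence $\|\Psi_n\|\lesssim\|b_n\|$.

The first inequality in (11) follows from (5) and (9). It implies $\Lambda_n+\Lambda_n^{q-1}\gtrsim1$, which gives $\Lambda_*$. The upper bound is (10) for the step $\Lambda_n$.

For (12), the cone condition gives
$$\langle\Psi_k,x_k-x_m\rangle\ge(1-\eta)\|b_k\|^2-2\|b_k\|\|b_m\|-\alpha_kZ\|x_k-x_m\|.$$
By (6) there is a structural $\rho_0>0$ such that $\Delta_p(x_m,x_k)\le\rho_0$ implies $Z\|x_k-x_m\|\le C_1$. In that case, with $c_1:=(1-\mu)(C_0-C_1C_4)$, inequality (13) gives
$$\Delta_p(x_m,x_{k+1})-\Delta_p(x_m,x_k)\le-\frac{c_1}2\lambda_k\|b_k\|^2+\frac2{c_1}\lambda_k\|b_m\|^2 .$$
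If $\frac2{c_1}\|b_m\|^2\sum_{k=m}^{n-1}\lambda_k\le\rho_0$, this applies inductively to $k=m,\dots,n-1$ and proves (12). Otherwise (12) holds because its left-hand side is bounded by a structural constant. □

From now on $\lambda_{\min}\le\Lambda_*/4$. By (10), Algorithm 1 has a decreasing error, it terminates, and in every realization

$$\lambda_{\min}N\le T:=\sum_{n<N}\lambda_n\lesssim\delta^{-2}. \tag{14}$$

The regularization property survives the enlargement of the interval. The argument is that of [6, 14].

**Proposition 6 (Regularization Property).** *Let Assumption 2 hold, let $\Phi$ be continuously differentiable, and let $x^+$ be the only solution in $\mathcal B$. If $\delta_j\to0$, then $x^{\delta_j}_{N(\delta_j)}\to x^+$ for arbitrary realizations of Algorithm 1.*

*Proof.* Otherwise, by (6) and (10), there are $\varepsilon>0$ and a subsequence along which $\Delta_p(x^+,x_n^{\delta_j})\ge\varepsilon$ for all $n\le N(\delta_j)$.

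Suppose that $x_n^{\delta_j}\to x_n$, as is true for $n=0$. Then $x_n\in\mathcal B\setminus\{x^+\}$, so $b_n:=y-F(x_n)\ne0$. Hence $n<N(\delta_j)$ for large $j$, and $\lambda_n^{\delta_j},\alpha_n^{\delta_j}$ are bounded by Lemma 5. Along a subsequence they converge, and so does $x_{n+1}^{\delta_j}$. We obtain an infinite sequence satisfying (2) and (10) for exact data, with $\lambda_n\ge\lambda_{\min}$ and $\Delta_p(x^+,x_n)\ge\varepsilon$.

Since $b_n\to0$, infinitely many $n$ satisfy $\|b_n\|=\min_{k\le n}\|b_k\|$. For these $n$ and all $k\le n$, Assumption 2 gives $|\langle\Psi_k,x_n-x^+\rangle|\lesssim\|b_k\|^2$. Then (4) and (10) yield
$$\Delta_p(x_n,x_m)\lesssim\Delta_p(x^+,x_m)-\Delta_p(x^+,x_n),\qquad m\le n.$$
So these iterates form a Cauchy sequence. Its limit is a solution in $\mathcal B$ different from $x^+$, a contradiction. □

The main result needs neither uniqueness nor differentiability of $\Phi$.

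**Theorem 7 (Stopping index).** *Let Assumptions 2 and 3 hold and let $1/2<a<1$. There is $\lambda_*>0$, depending only on $a$ and the structural constants, with the following property. For each $\lambda_{\min}\in(0,\lambda_*]$ there are $C,K,\delta_0>0$ such that, for $\delta\le\delta_0$, Algorithm 1 satisfies*

$$\mathbb EN\le C\log^K(1/\delta)\,(1+\mathbb ET)^{1-\theta(1-a)}. \tag{15}$$

*In particular,*
$$\mathbb EN\le C\log^K(1/\delta)\;\delta^{-2+2\theta(1-a)}.$$
*The numbers $C,K,\delta_0$ depend only on $a$, $\lambda_{\min}$ and the structural constants.*

In the rest of this section, constants may depend on $a$ and $\lambda_{\min}$ as well, and $\delta$ is sufficiently small. We put $\mathcal L:=\log(1/\delta)$.

### 4.1. Products of random factors

For $0<\gamma\le1/2$ define
$$\mathcal I(t_1,t_2,\phi):=\int_{t_1}^{t_2}\big(|1-te^{i\phi}|^\gamma-1\big)\,t^{-1-a}\,dt.$$
The next lemma explains the restriction $a>1/2$. Its essential feature is that the upper limit is arbitrary.

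**Lemma 8.** *There are $\gamma\in(0,1/2]$, $\phi_0\in(0,\pi/4)$, $t_0\in(0,\vartheta/64)$ and $c>0$, depending only on $a$ and $\vartheta$, such that for $|\phi|\le\phi_0$ and $0<t_1\le t_0$,*
$$\mathcal I(t_1,t_2,\phi)\le0\ \text{ if } t_2\ge t_1,\qquad \mathcal I(t_1,t_2,\phi)\le-c\ \text{ if } t_2\ge\vartheta/64 .$$

*Proof.* We use the classical integral
$$\int_0^\infty\log|1-t|\,t^{-1-a}\,dt=\frac1a\,\mathrm{p.v.}\!\int_0^\infty\frac{t^{-a}}{t-1}\,dt=\frac\pi a\cot(\pi a)<0 .$$
As $\gamma\downarrow0$, the function $(|1-t|^\gamma-1)/\gamma$ decreases to $\log|1-t|$. Also,
$$\big||1-te^{i\phi}|^\gamma-1\big|\le t\wedge t^\gamma,$$
which is integrable against $t^{-1-a}$. By monotone convergence we can fix $\gamma$ with $\mathcal I(0,\infty,0)<0$. Clearly $\mathcal I(0,\vartheta/64,0)<0$.

By dominated convergence, $\mathcal I(t_1,\infty,\phi)$ and $\mathcal I(t_1,\vartheta/64,\phi)$ are at most some $-c<0$ for small $t_1$ and $|\phi|$. The integrand is negative for $t<2\cos\phi$ and positive afterwards. Thus, as a function of $t_2$, the integral is bounded on any interval by the larger of its values at the two ends. Both claims follow. □

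We fix
$$\lambda_*:=\frac{\Lambda_*}4\wedge\frac{t_0}{4\bar s},\qquad P:=\mathcal L^{7/\gamma}.$$
Let $\mathbb E_k$ denote expectation given the history just before $\lambda_k$ is drawn. For $k<N$, the density of $\lambda_k$ is $\nu_k\lambda^{-1-a}$ with $a\lambda_{\min}^a\le\nu_k\le2a\lambda_{\min}^a$. Therefore

$$\mathbb E_k\lambda_k\gtrsim\Lambda_k^{1-a},\qquad \mathbb E_k(1\wedge t\lambda_k)\lesssim t^a\quad(t>0). \tag{16}$$

For $k\ge N$ we set $\lambda_k=\Lambda_k=0$.

Given $s\in(0,\bar s]$, let $\chi_k:=1$ if $s\Lambda_k\ge\vartheta/8$, and $\chi_k:=0$ otherwise. Divide the indices into consecutive *$s$-blocks* of length $\ell_s:=\lceil s^{-a}\mathcal L^4\rceil$.

**Lemma 9.** *There is $c_2>0$ such that the following holds with probability at least $1-C\mathcal L^{-2}$, conditionally on the history before any given $s$-block. The steps in the block have sum at most $P/s$, and for all $i\le n$ in the block,*

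$$\sup_{s/4\le\sigma\le2s}\ \prod_{k=i}^{n-1}|1-\lambda_k\sigma|\le P\exp\Big(-c_2s^a\sum_{k=i}^{n-1}\chi_k\Big). \tag{17}$$

We call a block with these two properties *good*.

*Proof.* By (16), the probability that the sum exceeds $P/s$ is at most
$$\sum_k\mathbb E(1\wedge s\lambda_k/P)\lesssim\ell_s(s/P)^a\lesssim\mathcal L^{-2}.$$

Let $\Sigma:=\{\zeta\in\mathbb C: s/8\le|\zeta|\le4s,\ |\arg\zeta|\le\phi_0\}$. For $\zeta\in\Sigma$ and $k<N$, Lemma 8 gives
$$\mathbb E_k|1-\lambda_k\zeta|^\gamma=1+\nu_k|\zeta|^a\,\mathcal I(\lambda_{\min}|\zeta|,\Lambda_k|\zeta|,\arg\zeta)\le1-c's^a\chi_k$$
with a constant $c'>0$. Hence, for all $k$, the factor $f_k(\zeta):=|1-\lambda_k\zeta|^\gamma e^{c's^a\chi_k}$ satisfies
$$\mathbb E_kf_k\le1,\qquad \mathbb E_k(1-f_k)_+\le\mathbb E_k(1\wedge\lambda_k|\zeta|)\le Cs^a .$$

Let $n_0$ be the first index of the block and put
$$g_n(\zeta):=\max_{n_0\le i\le n}\ \prod_{k=i}^{n-1}f_k(\zeta).$$
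Then $g_n\ge1$ and
$$g_{n+1}=\max\{1,f_ng_n\}\le f_ng_n+(1-f_n)_+.$$
Let $\bar g_n$ be the mean of $g_n$ over $\Sigma$ with respect to area. It follows that $\bar g_n+Cs^a(n_0+\ell_s-n)$ is a non-negative supermartingale within the block. By the maximal inequality for such processes,
$$\mathbb P\Big(\max_n\bar g_n>\mathcal L^6\Big)\le(1+Cs^a\ell_s)\mathcal L^{-6}\lesssim\mathcal L^{-2}.$$

Each product $\prod_{k=i}^{n-1}f_k$ is a constant times a positive power of the modulus of a polynomial, so it is subharmonic. Every $\sigma\in[s/4,2s]$ is the centre of a disc of radius $\frac s8\sin\phi_0$ contained in $\Sigma$. The mean value inequality therefore gives $\prod_{k=i}^{n-1}f_k(\sigma)\lesssim\bar g_n$. Outside the exceptional event these products are thus at most $\mathcal L^7$, which is (17) with $c_2=c'/\gamma$. □

### 4.2. Slow indices

This subsection is deterministic. Put $\bar\Lambda:=(1+\mathbb ET)^\theta$. We call an index $n<N$ *slow* if

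$$\Lambda_n\le\bar\Lambda\qquad\text{and}\qquad\Lambda_n\|b_n\|^{2\theta}\le P^{-8}. \tag{18}$$

Since $\theta\le1$ and $\|b_n\|\lesssim1$, a slow index satisfies

$$\|b_n\|\lesssim P^{-4}\Lambda_n^{-1/2}. \tag{19}$$

Let $\mathcal S$ consist of the numbers $2^{-j}\bar s$, $j=0,1,\dots$, which are at least $\vartheta/(8\bar\Lambda)$. By (14), $|\mathcal S|\lesssim\mathcal L$. Denote by $\Pi_{n,s}$ the spectral projection of $B_nB_n^*$ for $(s/2,s]$.

**Lemma 10.** *For every slow index $n$ there is $s\in\mathcal S$ with*

$$s\Lambda_n\ge\frac\vartheta8,\qquad\|\Pi_{n,s}b_n\|^2\ge\frac{\vartheta\,\|b_n\|^2}{8|\mathcal S|\,s\Lambda_n}. \tag{20}$$

A slow index satisfying (20) is called *$s$-slow*.

*Proof.* If $p=2$, the two terms on the left of the first inequality in (11) coincide. If $p<2$, then $2\theta(q-1)=q-2$, so the second term is
$$\lesssim(\Lambda_n\|b_n\|^{2\theta})^{q-1}\|b_n\|^2\le P^{-8}\|b_n\|^2.$$
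In both cases $\Lambda_n\|W_n\Psi_n\|^2\ge\frac\vartheta2\|b_n\|^2$.

Further, $\|W_n\Psi_n+B_n^*b_n\|=\alpha_n\|W_nz_n\|\lesssim\|b_n\|^2$. In view of (19),
$$\langle B_nB_n^*b_n,b_n\rangle\ge\frac{\vartheta\|b_n\|^2}{4\Lambda_n}.$$
The spectrum in $[0,\vartheta/(8\Lambda_n)]$ contributes at most half of the right-hand side. The remaining spectrum is covered by the intervals $(s/2,s]$ with $s\in\mathcal S$ and $s\Lambda_n\ge\vartheta/8$. One of them gives (20). □

We now linearize at an earlier iterate. Let $n$ be $s$-slow and let $m\le n$ satisfy

$$\beta:=\|b_m\|\le2\|b_n\|,\qquad\sum_{k=m}^{n-1}\lambda_k\le P/s. \tag{21}$$

Write $A:=A_m$, $W:=W_m$ and $B:=B_m$, and let $\Pi$ be the spectral projection of $BB^*$ for $[s/4,2s]$. For $m\le k\le n$ put
$$d_k:=J_p(x_k)-J_p(x_m),\qquad \hat b_k:=b_m-BWd_k,$$
$$w_k:=b_k-\hat b_k,\qquad h_k:=W\big((A_k-A)^*b_k-\alpha_kz_k\big).$$
Since $W\Psi_k=-B^*b_k-h_k$, the linearized residuals satisfy

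$$\hat b_{k+1}=(I-\lambda_kBB^*)\hat b_k-\lambda_k(BB^*w_k+Bh_k),\qquad\hat b_m=b_m. \tag{22}$$

Finally, set
$$\omega:=P^{-7/2}\Lambda_n^{-1/2},\qquad r_k:=(\omega+\|b_k\|)(\sqrt P\beta+\|b_k\|).$$

**Lemma 11.** *In this situation, for $m\le k\le n$,*

$$\|\Pi w_k\|\lesssim\frac{r_k}{\sqrt s},\qquad\|\Pi Bh_k\|\lesssim\sqrt s\,r_k,\qquad\|(I-\Pi)\Pi_{n,s}\|\lesssim\frac\omega{\sqrt s}. \tag{23}$$

*Moreover,*

$$\sum_{k=m}^{n-1}\lambda_kr_k\lesssim\frac{P^{3/2}\omega\beta}s,\qquad r_n\lesssim\sqrt P\,\omega\|b_n\|. \tag{24}$$

*Proof.* Put $R:=\beta\sqrt{P/s}$. By (12), (19) and (21),

$$\Delta_p(x_m,x_k)\lesssim R^2,\qquad\sum_{i=m}^{n-1}\lambda_i\|b_i\|^2\lesssim R^2,\qquad\sqrt P\,(\beta+\|b_n\|)\lesssim\omega. \tag{25}$$

Thus
$$\sum_{k=m}^{n-1}\lambda_k(\omega+\|b_k\|)^2\lesssim \frac{P\omega^2}s,\qquad\sum_{k=m}^{n-1}\lambda_k(\sqrt P\beta+\|b_k\|)^2\lesssim \frac{P^2\beta^2}s.$$
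The Cauchy–Schwarz inequality gives the first bound in (24). The second follows from (21) and (25).

To prove (23), fix $k$, write $d:=d_k$, and let $x(t)$ be the path from $x_m$ to $x_k$. Abbreviate $\widetilde W:=W(x(t))$ and $\widetilde B:=F'(x(t))\widetilde W$. By the chain rule and (6),

$$w_k=-\int_0^1(\widetilde B\widetilde W-BW)d\;dt,\qquad\|\widetilde Wd\|_2+\|x(t)-x_m\|\lesssim R. \tag{26}$$

*Case (i).* Here $\widetilde W=W=1$. The cone condition gives $\|Bd\|\le2(\beta+\|b_k\|)$, and (25) gives $R\lesssim\omega/\sqrt s$. So (7) implies

$$\|(\widetilde B-B)v\|\lesssim(\omega+\|b_k\|)\big(s^{-1/2}\|Bv\|+\|v\|\big)\quad\text{for all }v. \tag{27}$$

Taking $v=d$ and using (26) proves the first bound in (23).

Let $\Pi^0$ be the spectral projection of $B^*B$ for $[s/4,2s]$. By (27) with $t=1$,
$$\|\Pi^0(A_k-A)^*\|=\|(A_k-A)\Pi^0\|\lesssim\omega+\|b_k\|.$$
Hence $\|\Pi^0h_k\|\lesssim r_k$, and the second bound follows from $\Pi B=B\Pi^0$. For $k=n$ and $t=1$, inequality (27) is condition (β) of Lemma 1 with $\varepsilon\lesssim\omega/\sqrt s$. This gives the third bound.

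*Cases (ii) and (iii).* Now $\theta\le1/2$, so (18) gives $\|b_n\|\lesssim P^{-8}/\Lambda_n$. Together with $s\Lambda_n\gtrsim1$, this yields $R\lesssim\omega$. We claim that for all $u\in Y$,

$$\|(\widetilde W-W)A^*u\|_2\lesssim\omega\big(s^{-1/2}\|B^*u\|+\|u\|\big). \tag{28}$$

For $p=2$ the left-hand side vanishes, so let $p<2$. By (25) and Cauchy–Schwarz,
$$\|d\|_q\lesssim\sum_{i=m}^{k-1}\lambda_i\|b_i\|\lesssim P\beta/s.$$
Since $\frac1{2\theta}=1+\frac1{2\kappa}$, conditions (18) and (21) give $\beta\le2(P^8\Lambda_n)^{-1-1/(2\kappa)}$. Therefore $\|d\|_q\lesssim P^{-7}\omega^{1/\kappa}(s\Lambda_n)^{-1}$. Using $s\Lambda_n\gtrsim1$ once more, we find

$$\|d\|_q^\kappa\lesssim\omega,\qquad\text{and}\qquad\|d\|_q\,s^{(1-1/\kappa)/2}\lesssim\omega\ \text{ if }\kappa>1. \tag{29}$$

By Hölder's inequality, $\||d|^\kappa A^*u\|_2\le M\|d\|_q^\kappa\|u\|$. If $\kappa\le1$, then $|\widetilde W-W|\lesssim|d|^\kappa$, and (28) follows. If $\kappa>1$, then $|\widetilde W-W|\lesssim|d|^\kappa+W^{1-1/\kappa}|d|$. For the additional term, Hölder's inequality gives
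$$\begin{aligned}\|W^{1-1/\kappa}d\,A^*u\|_2&\le\|B^*u\|_2^{1-1/\kappa}\,\||d|^\kappa A^*u\|_2^{1/\kappa}\\&\lesssim\|d\|_q\,s^{(1-1/\kappa)/2}\big(s^{-1/2}\|B^*u\|+\|u\|\big).\end{aligned}$$
With (29), this proves (28).

Next,
$$(\widetilde B-B)^*u=\widetilde W\big(F'(x(t))-A\big)^*u+(\widetilde W-W)A^*u .$$
The first term has norm $\lesssim R\|u\|$, so $(\widetilde B-B)^*u$ also obeys the bound (28). For $k=n$ and $t=1$ this is condition (α) of Lemma 1, and the third bound in (23) follows.

For a unit vector $u=\Pi u$ we have $\|B^*u\|\le\sqrt{2s}$, and
$$\langle u,(\widetilde B\widetilde W-BW)d\rangle=\langle(\widetilde B-B)^*u,\widetilde Wd\rangle+\langle(\widetilde W-W)A^*u,Wd\rangle .$$
By (26), $\|\Pi w_k\|\lesssim\omega R\le r_k/\sqrt s$. Finally, $\|h_k\|\lesssim(R+\|b_k\|)\|b_k\|\lesssim r_k$ and $\|\Pi B\|\le\sqrt{2s}$, which gives the second bound. □

**Lemma 12.** *For $s\in\mathcal S$, a good $s$-block contains at most $Cs^{-a}\mathcal L^2$ indices which are $s$-slow.*

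*Proof.* Divide the indices of the block below $N$ into consecutive runs. A run starting at $m$ ends just before the first index whose residual norm is smaller than $\|b_m\|/2$. Since $\tau\delta<\|b_k\|\lesssim1$, there are $\lesssim\mathcal L$ runs.

Let $n$ be an $s$-slow index in the run starting at $m$. Then (21) holds. Put $j:=\sum_{k=m}^{n-1}\chi_k$. We apply $\Pi$ to (22), solve the recursion, and use (17), (23) and (24):
$$\|\Pi\hat b_n\|\lesssim Pe^{-c_2s^aj}\beta+P\sqrt s\sum_{k=m}^{n-1}\lambda_kr_k\lesssim\Big(Pe^{-c_2s^aj}+\frac{P^{5/2}\omega}{\sqrt s}\Big)\|b_n\|.$$
By Lemma 11 and the definition of $\omega$,
$$\begin{aligned}\|\Pi_{n,s}b_n\|&\le\|\Pi\hat b_n\|+\|\Pi w_n\|+\|\Pi_{n,s}(I-\Pi)\|\,\|b_n\|\\&\lesssim\big(Pe^{-c_2s^aj}+P^{-1}(s\Lambda_n)^{-1/2}\big)\|b_n\|.\end{aligned}$$
On the other hand, (20) gives $\|\Pi_{n,s}b_n\|\gtrsim(\mathcal Ls\Lambda_n)^{-1/2}\|b_n\|$. For small $\delta$ the term with $P^{-1}$ can be absorbed. Using $\Lambda_n\lesssim\delta^{-2}$, we obtain
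$$Pe^{-c_2s^aj}\gtrsim(\mathcal Ls\Lambda_n)^{-1/2}\gtrsim\delta\mathcal L^{-1/2}.$$
Hence $j\lesssim s^{-a}\mathcal L$. Every $s$-slow index $k$ has $\chi_k=1$, so each run contains $\lesssim s^{-a}\mathcal L$ of them. □

### 4.3. Proof of Theorem 7

By (14), $\mathbb EN<\infty$. We split the indices $n<N$ into three classes.

*Slow indices.* Fix $s\in\mathcal S$. At most $N/\ell_s+1$ of the $s$-blocks begin before $N$, and whether a block does so is determined by the history preceding it. By Lemmas 9 and 12, each such block contributes at most
$$Cs^{-a}\mathcal L^2+C\mathcal L^{-2}\ell_s\lesssim\mathcal L^{-2}\ell_s$$
$s$-slow indices in conditional expectation. By Lemma 10, the number $N_1$ of slow indices satisfies
$$\mathbb EN_1\lesssim\sum_{s\in\mathcal S}\mathcal L^{-2}(\mathbb EN+\ell_s)\lesssim\mathcal L^{-1}\mathbb EN+\mathcal L^2\bar\Lambda^a .$$

*Indices with $\Lambda_n>\bar\Lambda$.* Here (16) gives $\mathbb E_n\lambda_n\gtrsim\bar\Lambda^{1-a}$. Their number $N_2$ therefore satisfies
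$$\mathbb EN_2\lesssim\bar\Lambda^{a-1}\,\mathbb ET .$$

*The remaining indices.* Here $\Lambda_n\le\bar\Lambda$ and $\|b_n\|^2>(P^8\Lambda_n)^{-1/\theta}$. Since $1-a-1/\theta<0$, inequality (16) gives
$$\mathbb E_n\big(\lambda_n\|b_n\|^2\big)\gtrsim P^{-8/\theta}\bar\Lambda^{1-a-1/\theta}.$$
By (10), $\sum_{n<N}\lambda_n\|b_n\|^2\lesssim1$. Their number $N_3$ thus satisfies
$$\mathbb EN_3\lesssim P^{8/\theta}\bar\Lambda^{a-1+1/\theta}.$$

We add the three estimates and, for small $\delta$, absorb $\mathcal L^{-1}\mathbb EN$ into the left-hand side. Since $\bar\Lambda^{1/\theta}=1+\mathbb ET$ and $\theta\le1$, we obtain (15) with $K=56/(\gamma\theta)$. The second assertion follows from (14). □

## 5. Lower Bounds

We show that the bound in case (i) is sharp for Algorithm 1 up to logarithms, and nearly optimal among all step-size rules. We also show that no fixed function of $\Lambda_n$ can replace the random choice. Part (a) uses the classical example from [15, Section 2.1].

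**Proposition 13.** *Let $p=2$, $\alpha_n=0$ and $x_0=0$. For each of the following statements and every sufficiently small $\delta$, there is a linear problem $F=A$ with $\|A\|\le1$, $\|x^+\|\le1$ and $y^\delta=y$ for which the statement holds.*

(a) *Every choice of step-sizes gives $N\gtrsim\delta^{-1}$.*

(b) *Algorithm 1 gives $\mathbb EN\gtrsim\delta^{-2a}$.*

(c) *The rule $\lambda_n=\varphi(\Lambda_n)$ gives $N\gtrsim\delta^{-2}$. Here $\varphi$ is any function with $0<\varphi(t)\le t$, fixed in advance and independent of $\delta$. The constants may depend on $\varphi$.*

*Proof.* (a) Let $k:=\lfloor(4\tau\delta)^{-1}\rfloor$ and $X=Y=\mathbb R^k$. Put $(Av)_i:=(v_i-v_{i-1})/2$ with $v_0:=0$, and $x^+:=k^{-1/2}(1,\dots,1)$. Then $y=e_1/(2\sqrt k)$, and by induction $x_n$ is supported in the first $n$ coordinates. For $n<k$ the coordinates of $b_n$ therefore sum to $1/(2\sqrt k)$. Hence $\|b_n\|\ge1/(2k)>\tau\delta$.

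(b) Let $\sigma_1:=(2\tau\delta)^2$, and take $X=Y=\mathbb R$, $A=\sqrt{\sigma_1}$ and $x^+=1$. Then
$$b_n=2\tau\delta\prod_{k<n}(1-\lambda_k\sigma_1),$$
so $N\le n$ requires $2\sigma_1\sum_{k<n}\lambda_k\ge1$. By (16), $\mathbb P(N\le n)\lesssim n\delta^{2a}$, which proves the claim.

(c) If $\varphi\le2$ on $[2\mu C_0,\infty)$, the example in (b) suffices. Otherwise fix $t$ with $\lambda:=\varphi(t)>2$, and put $\sigma:=2\mu C_0/t$. Then $\sigma<2/\lambda<1$. For small $\delta$,
$$\sigma_1<\sigma<\sigma_2:=2/\lambda-\sigma_1.$$
Take $A:=\operatorname{diag}(\sqrt{\sigma_1},\sqrt{\sigma_2})$, and choose $y$ with $\|y\|=2\tau\delta$ and $\|A^*y\|^2=\sigma\|y\|^2$. Then $\|x^+\|\le1$ and $\Lambda_0=t$.

Since $1-\lambda\sigma_2=-(1-\lambda\sigma_1)$, a step of length $\lambda$ preserves the ratio $\|A^*b_n\|/\|b_n\|$. Thus $\Lambda_n=t$ for all $n<N$, and $\|b_n\|=2\tau\delta(1-\lambda\sigma_1)^n$. It follows that $N\ge1/(2\lambda\sigma_1)$. □

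**Remark 14.** Part (c) covers the Landweber step, the Minimal Error step and the choice $\lambda_n=\lambda_{\max}$ of [14]. We do not claim that the exponents in cases (ii) and (iii) are optimal. Our proof does not cover non-Hilbertian data spaces or, for $p<2$, the smaller interval of [14]. The results are asymptotic: the constants deteriorate as $a\downarrow1/2$, and we have not tested the method numerically.
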